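# When do weights determine equilibria? Optimization with strongly convex multiobjective Nash equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The weighted-constraint scalarization attaches exactly one weight to each weakly efficient Nash equilibrium. We ask when, conversely, a weight belongs to at most one equilibrium. Our followers are unconstrained. Their objectives have Hessians between $\mu I$ and $LI$ in their own variables, with $\kappa=L/\mu>1$, and gradients that are $\delta$-Lipschitz in the strategies of the others. Weighted sums then determine the equilibrium whenever $\delta/\mu<1$. For strategies of dimension at least two and two objectives measured from the ideal point, we show that the threshold for weighted constraints is exactly $2\kappa/((1+\kappa)^{3/2}+\kappa-1)$. For such strategies and three objectives it is zero. It stays zero for every smooth increasing normalization with finitely many parameters, however a follower selects them from its current problem. Nevertheless, for any number of objectives we construct other positive weights that depend continuously on the equilibrium and determine it, provided that $\delta/\mu$ is below a positive bound depending only on $\kappa$ and the number of objectives.

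**Keywords:** multiobjective Nash equilibrium, weighted-constraint scalarization, uniqueness, Lipschitz stability, single-level reformulation.

**AMS Subject classification:** 90C29, 90C31, 90C33, 91A10.

## 1. Introduction

In a mathematical program with multiobjective Nash equilibrium constraints, a leader optimizes over the weakly efficient equilibria of a game whose players have vector objectives. Such games go back to Shapley [13]. The usual treatment scalarizes each follower's problem and gives the weights to the leader as new variables.

Two scalarizations have been used for this purpose. For convex followers one can take weighted sums; see Guo [7]. If the followers interact weakly, each weight then produces exactly one equilibrium, by the classical arguments of [11, 12]. An equilibrium may have many weights, however, and this can create artificial local minimizers [4].

El-Yahyaoui and Lafhim [6], extending [10], use instead the $k$th-objective weighted-constraint technique of Burachik, Kaya and Rizvi [3]. One of its advantages is that every equilibrium has a single, strictly positive weight. The leader's constraint becomes $y\in\mathcal H(x,w)$, where $\mathcal H(x,w)$ is the set of equilibria with weight $w$.

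We ask what this advantage costs: *does a weight still determine the equilibrium?* If it does, the followers' variables can be eliminated from the leader's problem. For one follower with strictly convex objectives the answer is yes. For several followers we study the unconstrained, smooth, strongly convex case, and obtain three results.

First, we compute the exact amount of interaction that weighted constraints tolerate when objectives are measured from the ideal point. For scalar strategies it is the same as for weighted sums. In higher dimension, with two objectives, it is smaller by an explicit factor, which tends to $\sqrt2$ as the condition number $\kappa$ tends to $1$ and grows like $\sqrt\kappa/2$. With three or more objectives no positive amount is tolerated.

Second, we show that a better choice of lower bounds or scales cannot help. For $s\ge3$ objectives and strategies of dimension at least $s-1$, no smooth increasing normalization with finitely many parameters restores uniqueness. The parameters may depend arbitrarily on the follower's current problem.

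Third, we show that the two kinds of uniqueness are compatible. Averaging regularized multipliers over all regularization scales gives a continuous positive weight that determines the equilibrium under sufficiently weak interaction. The admissible interaction does not depend on the dimensions or on the number of followers.

The closest results known to us concern a single decision maker. Hamada et al. [8] show that weighted sums parametrize the Pareto set of a strongly convex problem bijectively under a rank condition on the gradients. Our third result needs no rank condition and applies to games. The elementary mechanism behind the failure for three objectives is also known: the center of the smallest circle enclosing moving points can move arbitrarily fast [2]. Normalization by the ideal point is familiar from bargaining theory [9]. Our averaging formula is modeled on the resolvent formula for fractional powers [1].

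Section 2 introduces weight rules and their amplification. Section 3 shows that the amplification governs uniqueness in games. Section 4 proves the three results and gives two examples.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm. Fix $0<\mu<L$ and put $\kappa=L/\mu$. A *problem of type* $(s,m)$ is a tuple $f=(f_1,\dots,f_s)$ of $C^2$ functions on $\mathbb R^m$ with $\mu I\preceq\nabla^2f_k\preceq LI$. For two such problems let

$$d(f,\hat f)=\max_k\ \sup_z|\nabla f_k(z)-\nabla\hat f_k(z)|.$$

Let $\mathbb W$ be the unit simplex in $\mathbb R^s$, let $\mathbb W_+$ be its relative interior, and put $f_\lambda=\sum_k\lambda_kf_k$.

A point $y$ is *weakly efficient*, written $y\in\Psi_{\rm weff}(f)$, if no $z$ satisfies $f_k(z)<f_k(y)$ for all $k$. By convexity, this holds if and only if $y$ minimizes $f_\lambda$ for some $\lambda\in\mathbb W$ [5]. We call such a $\lambda$ a *multiplier* of $y$. If $y\in\Psi_{\rm weff}(f)$ and $\hat y\in\Psi_{\rm weff}(\hat f)$ have a common multiplier, strong convexity gives

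$$\mu|y-\hat y|\le d(f,\hat f).\tag{2.1}$$

For positive objectives $\tilde f_1,\dots,\tilde f_s$ and $w\in\mathbb W_+$, the $k$th weighted-constraint problem is

$$\min_z\ \tilde f_k(z)\quad\text{s.t.}\quad w_j\tilde f_j(z)\le w_k\tilde f_k(z)\quad(j\ne k).$$

**Lemma 1.** [3] *A point $y$ solves all $s$ of these problems if and only if it is weakly efficient and $w_1\tilde f_1(y)=\dots=w_s\tilde f_s(y)$. In that case it minimizes $\max_kw_k\tilde f_k$.*

*Proof.* Feasibility for all the problems means that the weighted values agree. The feasible sets cover $\mathbb R^m$, and on the $k$th one the maximum equals $w_k\tilde f_k$. Hence a point with equal weighted values solves all the problems exactly when it minimizes the maximum. Another point has a smaller maximum exactly when it improves every objective. □

**Definition 1.** A *weight rule* of type $(s,m)$ assigns a weight $\omega(f,y)\in\mathbb W_+$ to each problem $f$ and each $y\in\Psi_{\rm weff}(f)$. It is *continuous* if $d(f_n,f)\to0$ and $y_n\to y$ imply $\omega(f_n,y_n)\to\omega(f,y)$. Its *amplification* $\Lambda(\omega)$ is the least $K\ge0$ such that

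$$\omega(f,y)=\omega(\hat f,\hat y)\quad\Longrightarrow\quad\mu|y-\hat y|\le K\,d(f,\hat f)$$

whenever $d(f,\hat f)<\infty$. If there is no such $K$, we put $\Lambda(\omega)=\infty$.

Weighted constraints require positive objectives, and [6] obtains them from known lower bounds. We allow a much wider class of transformations.

**Definition 2.** A *normalization* consists of

- $C^1$ functions $T_k:O_k\to(0,\infty)$ on open sets $O_k\subset\mathbb R\times\mathbb R^r$, each with positive derivative in its first variable, and
- an arbitrary map $f\mapsto\rho(f)\in\mathbb R^r$ such that $(f_k(z),\rho(f))\in O_k$ for all $k$ and $z$.

The objectives $\tilde f_k=T_k(f_k,\rho(f))$ have the same weakly efficient points as $f$. By Lemma 1, weighted constraints assign to such a point the weight

$$\omega_k(f,y)=\frac{1/\tilde f_k(y)}{\sum_j1/\tilde f_j(y)}.\tag{2.2}$$

This covers every way of choosing lower bounds and scale factors. The main example is the *ideal-point normalization*

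$$\tilde f_k=f_k-\min f_k+c,$$

with a fixed $c>0$. Its rule $\omega^c$ is continuous. It is also unchanged when constants are added to the objectives. This matters in a game, where a term depending only on the other players has no effect on the equilibria.

**Remark 1.** By (2.1), selecting a multiplier as the weight would give amplification at most $1$. For $s\ge2$ no such selection is continuous. Indeed, take $f_1=\frac\mu2|z-a|^2$ with $a\neq0$, and $f_k=\frac\mu2|z|^2$ for $k\ge2$. The multipliers of $0$ have $\lambda_1=0$, those of $a$ have $\lambda_1=1$, and we may let $a\to0$.

## 3. Weight rules and weakly efficient Nash equilibria

Consider $N$ followers. Given the leader's decision $x\in X\subset\mathbb R^n$ and the strategies $y^{-\nu}$ of the others, follower $\nu$ minimizes the vector function $f^\nu(x,\cdot,y^{-\nu})$ over $\mathbb R^{m_\nu}$. We use two hypotheses.

$(\mathcal A_1)$: Each $f^\nu(x,\cdot,y^{-\nu})$ is a problem of type $(s_\nu,m_\nu)$.

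$(\mathcal A_2)$: There are $\ell,\delta\ge0$ such that, for every $\nu$,

$$d\big(f^\nu(x,\cdot,y^{-\nu}),f^\nu(\hat x,\cdot,\hat y^{-\nu})\big)\le\ell|x-\hat x|+\delta\max_{j\ne\nu}|y^j-\hat y^j|.$$

Let $\mathcal H_{\rm weff}(x)$ be the set of profiles $y$ in which every $y^\nu$ is weakly efficient for $f^\nu(x,\cdot,y^{-\nu})$. The leader solves

$$\min_{x,y}F(x,y):\quad x\in X,\ y\in\mathcal H_{\rm weff}(x).\tag{P}$$

Given a weight rule $\omega^\nu$ for each follower, put

$$\mathcal H(x,w)=\{y\in\mathcal H_{\rm weff}(x):\ \omega^\nu(f^\nu(x,\cdot,y^{-\nu}),y^\nu)=w^\nu\ \text{ for all }\nu\}.$$

For the rules (2.2), Lemma 1 shows that this is the set $\mathcal H(x,w)$ of [6], formed with the normalized objectives. Write

$$\mathcal D=\{(x,w):x\in X,\ \mathcal H(x,w)\ne\emptyset\},\qquad\|y\|=\max_\nu|y^\nu|.$$

If $\delta<\mu$, then (2.1) makes the best-response map of every weighted-sum game a contraction. The next result identifies $\mu/\Lambda(\omega)$ as the corresponding threshold for a weight rule.

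**Proposition 1.**

(1) *Assume $(\mathcal A_1)$ and $(\mathcal A_2)$. Suppose that $\Lambda=\max_\nu\Lambda(\omega^\nu)$ is finite and $\Lambda\delta<\mu$. Then $\mathcal H(x,w)$ is a single point $y(x,w)$ for each $(x,w)\in\mathcal D$, and on $\mathcal D$*

$$\|y(x,w)-y(\hat x,w)\|\le\frac{\Lambda\ell}{\mu-\Lambda\delta}|x-\hat x|.$$

(2) *If, in addition, $\delta<\mu$ and the rules are continuous, then $(x,w)\mapsto(x,y(x,w))$ is a homeomorphism from $\mathcal D$ onto the feasible set of* (P). *It therefore matches the local and the global solutions of* (P) *with those of*

$$\min_{x,w}F(x,y(x,w)):\quad(x,w)\in\mathcal D.\tag{3.1}$$

(3) *Let $\omega$ be a rule and let $\delta>0$ satisfy $\Lambda(\omega)\delta>\mu$. Then some game satisfying $(\mathcal A_1)$ and $(\mathcal A_2)$, with two followers who both use $\omega$, has two equilibria with the same weights.*

*Proof.* (1) For $y\in\mathcal H(x,w)$ and $\hat y\in\mathcal H(\hat x,w)$, Definition 1 gives

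$$\mu\|y-\hat y\|\le\Lambda\big(\ell|x-\hat x|+\delta\|y-\hat y\|\big).$$

(2) The map is bijective, and its inverse is continuous by $(\mathcal A_2)$. Let $(x_n,w_n)\to(x,w)$ in $\mathcal D$ and put $y_n=y(x_n,w_n)$. Each $y_n^\nu$ minimizes a weighted sum, so

$$\mu|y_n^\nu|\le\max_k|\nabla_{y^\nu}f_k^\nu(x_n,0,y_n^{-\nu})|\le C+\delta\|y_n\|$$

with $C$ independent of $n$. Thus $(y_n)$ is bounded. Passing to the limit in the multipliers shows that every cluster point is an equilibrium at $x$. It has weight $w$ by continuity, so it equals $y(x,w)$.

(3) There are pairs $(f,y)$ and $(\hat f,\hat y)$ with equal weights and $\delta|y-\hat y|>d(f,\hat f)$. Choose a smooth $\chi:\mathbb R^m\to[0,1]$ with $\chi(y)=0$, $\chi(\hat y)=1$ and $\operatorname{Lip}(\chi)\,d(f,\hat f)\le\delta$. Give both followers the objectives

$$(1-\chi(y^{-\nu}))f(y^\nu)+\chi(y^{-\nu})\hat f(y^\nu).$$

Both hypotheses hold, and $(y,y)$ and $(\hat y,\hat y)$ are equilibria with the same weights. □

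## 4. Uniqueness of the equilibrium with given weights

### 4.1. The ideal-point normalization

Define $\theta>0$ by $e^\theta=1+\sqrt{1+\kappa}$, and put

$$\Lambda_2(\kappa)=\cosh\theta=\frac{(1+\kappa)^{3/2}+\kappa-1}{2\kappa}.$$

The increasing function

$$\alpha\mapsto\frac{\kappa+1}2\sinh\alpha-\frac{\kappa-1}2\cosh\alpha=\frac{e^\alpha-\kappa e^{-\alpha}}2\tag{4.1}$$

takes the value $1$ at $\alpha=\theta$.

**Theorem 1.** *For every $c>0$, the rule $\omega^c$ of type $(s,m)$ has amplification*

$$\Lambda(\omega^c)=\begin{cases}1&\text{if }s=1\text{ or }m=1,\\ \Lambda_2(\kappa)&\text{if }s=2\text{ and }m\ge2,\\ \infty&\text{if }s\ge3\text{ and }m\ge2.\end{cases}$$

*Proof.* Translating the problem $f_1=\dots=f_s=\frac\mu2|z|^2$ shows that $\Lambda(\omega^c)\ge1$. For $s=1$ equality follows from (2.1). In Steps 1 and 2, the pairs $(f,y)$ and $(\hat f,\hat y)$ have the same weight $w$, and $d=d(f,\hat f)<\infty$.

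*Step 1: $m=1$.* Suppose that $\hat y>y+d/\mu$. Since $y$ is weakly efficient, $f_j'(y)\ge0$ for some $j$. For every $z$ we have

$$\hat f_j'(z+d/\mu)\ge\hat f_j'(z)+d\ge f_j'(z).$$

In particular $\hat f_j'>0$ on $(y+d/\mu,\hat y]$. Hence

$$\hat f_j(\hat y)-\min\hat f_j=\int_{-\infty}^{\hat y}(\hat f_j')^+>\int_{-\infty}^y(f_j')^+=f_j(y)-\min f_j.$$

Some $k$ satisfies $\hat f_k'(\hat y)\le0$, and the symmetric argument gives

$$f_k(y)-\min f_k>\hat f_k(\hat y)-\min\hat f_k.$$

So one normalized value increases and another decreases. This is impossible, because equal weights make the two vectors of normalized values proportional. Exchanging the pairs gives $\mu|y-\hat y|\le d$.

*Step 2: the upper bound for $s=2$.* Put $h=\hat f-f$ and $f^\tau=f+\tau h$ for $0\le\tau\le1$. Let $a_k(\tau)$ minimize $f_k^\tau$, and let $z(\tau)$ minimize the strongly convex function

$$\max_kw_k(f_k^\tau-\min f_k^\tau+c).$$

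The path $z$ is continuous, and it joins $y$ to $\hat y$ by Lemma 1. It is constant if $d=0$, so assume $d>0$.

Consider a time at which $z\ne a_1$ and $z\neq a_2$. Both terms of the maximum are then active, and for some $\lambda\in(0,1)$

$$\begin{gathered}w_1(f_1^\tau(z)-\min f_1^\tau+c)=w_2(f_2^\tau(z)-\min f_2^\tau+c),\\ \lambda\nabla f_1^\tau(z)+(1-\lambda)\nabla f_2^\tau(z)=0.\end{gathered}\tag{4.2}$$

Thus $\nabla f_1^\tau(z)=g_1\mathbf n$ and $\nabla f_2^\tau(z)=-g_2\mathbf n$, where $|\mathbf n|=1$ and $g_k\ge\mu|z-a_k|>0$. Let

$$H=\lambda\nabla^2f_1^\tau(z)+(1-\lambda)\nabla^2f_2^\tau(z).$$

The Jacobian of (4.2) in $(z,\lambda)$ is $H$ bordered by two nonzero multiples of $\mathbf n$, so it is invertible. By Lemma 1, the local branch of solutions is $z(\tau)$, which is therefore $C^1$ near this time.

The derivative of $\min f_k^\tau$ is $h_k(a_k)$. With $\Pi$ the orthogonal projection onto $\mathbf n^\perp$, differentiation of (4.2) gives

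$$\begin{gathered}(w_1g_1+w_2g_2)\langle\mathbf n,\dot z\rangle=w_2\big(h_2(z)-h_2(a_2)\big)-w_1\big(h_1(z)-h_1(a_1)\big),\\ \Pi H\dot z=-\Pi\big(\lambda\nabla h_1(z)+(1-\lambda)\nabla h_2(z)\big).\end{gathered}\tag{4.3}$$

Since $|h_k(z)-h_k(a_k)|\le d|z-a_k|\le dg_k/\mu$, we obtain

$$|\langle\mathbf n,\dot z\rangle|\le d/\mu,\qquad|\Pi H\dot z|\le d.$$

If $|\dot z|>d/\mu$, write $|\dot z|=(d/\mu)\cosh\alpha$ with $\alpha>0$. Then $|\Pi\dot z|\ge(d/\mu)\sinh\alpha$. The matrix $H-\frac{L+\mu}2I$ has norm at most $\frac{L-\mu}2$, so

$$d\ge\frac{L+\mu}2|\Pi\dot z|-\frac{L-\mu}2|\dot z|\ge d\,\frac{e^\alpha-\kappa e^{-\alpha}}2.$$

By (4.1), $\alpha\le\theta$. In either case $|\dot z|\le\Lambda_2(\kappa)d/\mu$.

It remains to treat the closed sets $E_k=\{\tau:z(\tau)=a_k(\tau)\}$. Cut $[0,1]$ at the first and last points of $E_1$, if there are any. Cut each piece not lying between these points at its first and last points in $E_2$. For each resulting interval, either its interior misses $E_1\cup E_2$, or both endpoints lie in the same $E_k$. In the first case the derivative bound applies. In the second we use that $a_k$ is $(d/\mu)$-Lipschitz. Summing gives $\mu|y-\hat y|\le\Lambda_2(\kappa)d$.

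*Step 3: the lower bound for $s=2$, $m\ge2$.* Take $\mu<\mu'<L'<L$, and let $\theta'$ correspond to $\kappa'=L'/\mu'$. Put

$$\zeta=(e_1+\sinh\theta'\,e_2)/\mu',$$

and choose a unit vector $p$ with $(2pp^\top-I)\zeta=-|\zeta|e_2$. For large $M$ let

$$f_{1,2}(z)=\frac{\mu'}2|z\pm Me_1|^2+(L'-\mu')\sqrt{1+\langle p,z\rangle^2}.$$

The origin is weakly efficient with weight $(\frac12,\frac12)$. At this point

$$\mathbf n=e_1,\qquad g_1=g_2=\mu'M,\qquad H=\frac{L'+\mu'}2I+\frac{L'-\mu'}2(2pp^\top-I).$$

Hence $\Pi H\zeta=e_2$ by (4.1). The minimizers are $a_{1,2}=\mp Me_1+O(1)$ as $M\to\infty$.

Let $h_1=h_2$ be the convolution of

$$-\min\{z_1+1,\max\{z_1-1,z_2\}\}$$

with an even smooth probability density supported in $|z|\le1/4$. This function is $1$-Lipschitz and has bounded Hessian. It equals $-z_2$ near the origin and differs from $-z_1$ by at most $1$ everywhere.

For small $\tau>0$, the tuple $f+\tau h$ is a problem at distance $\tau$ from $f$. The branch $z(\tau)$ of (4.2) consists of weakly efficient points with weight $(\frac12,\frac12)$. At $\tau=0$, (4.3) reads

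$$\dot z_1=1/\mu'+O(1/M),\qquad\Pi H\dot z=e_2.$$

Thus $\dot z\to\zeta$ as $M\to\infty$, and

$$\Lambda(\omega^c)\ge\mu|\zeta|=\mu\Lambda_2(\kappa')/\mu'.$$

Now let $\mu'\to\mu$ and $L'\to L$.

*Step 4: $s\ge3$, $m\ge2$.* For $0<\eta\le1/4$ and $|\beta|\le\eta/4$, consider $f_k=\frac\mu2|z-a_k|^2$ with

$$a_1=(-1,0),\qquad a_{2,3}=\big(\sqrt{1-\eta^2\pm2\eta\beta},\ \pm\eta\big).\tag{4.4}$$

If $s>3$, repeat an objective, and if $m>2$, append zero coordinates. The weakly efficient set is the triangle with these vertices, which contains $\{0\}\times[-\eta/2,\eta/2]$. The point $(0,\beta)$ has squared distance $1+\beta^2$ from each vertex. It is therefore the unique weakly efficient point with weight $(1/s,\dots,1/s)$. The vertices are $2\eta$-Lipschitz in $\beta$, so $\Lambda(\omega^c)\ge1/(2\eta)$ for every such $\eta$. □

### 4.2. Arbitrary normalizations

Step 4 might suggest that the ideal point is merely a poor reference point. The next theorem excludes this explanation. It assumes neither continuity nor measurability of $\rho$.

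**Theorem 2.** *Let $3\le s\le m+1$. For every normalization in the sense of Definition 2, the rule (2.2) has infinite amplification.*

*Proof.* We construct a family of problems with more parameters than the normalization has.

Fix $\mu'\in(\mu,L)$ and $\eta\in(0,1)$. Let $S$ be the simplex whose vertices $a_1,\dots,a_s$ are

$$0,\ e_1,\ \eta e_2,\ e_3,\dots,e_{s-1}.$$

Let $E$ be its linear span, and put $f_k=\frac{\mu'}2|z-a_k|^2$. Choose distinct $t_1,\dots,t_{r+1}\in(0,\frac12)$, independent of $\eta$. The points

$$\zeta_i=t_ie_1+\frac1{2s}(\eta e_2+e_3+\dots+e_{s-1})$$

lie in the relative interior of $S$. The vector $v=\partial f(\zeta_i)/\partial z_2\in\mathbb R^s$ does not depend on $i$, and $|v_k|\le\mu'\eta$ for all $k$.

Take smooth functions $\chi_i$ on $\mathbb R$, independent of $\eta$, with disjoint compact supports and with $\chi_i=1$ near $t_i$. For $b$ in a small cube $Q\subset\mathbb R^{r+1}$ centered at $0$, the tuple

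$$f^b(z)=f(z)+\sum_ib_i\chi_i(z_1)\,v$$

is a problem. Moreover,

$$d(f^b,f^{b'})\le C\eta|b-b'|_\infty\tag{4.5}$$

with $C$ independent of $\eta$. Near $\zeta_i$ we have $f^b=f+b_iv$. Hence the points of $E$ near $\zeta_i$ keep their multipliers and are weakly efficient for every $f^b$.

Write $\rho(b)=\rho(f^b)$. We claim that there are $b^*\in Q$ and sequences $b_n\ne b_n'$ in $Q$ such that

$$\begin{gathered}b_n,b_n'\to b^*,\qquad\rho(b_n),\rho(b_n')\to\rho(b^*),\\ |\rho(b_n)-\rho(b_n')|=o(|b_n-b_n'|).\end{gathered}\tag{4.6}$$

Otherwise every point of the graph of $\rho|_Q$ has a neighborhood in that graph on which $b$ is a Lipschitz function of $\rho(b)$. Countably many of these neighborhoods cover the graph. Then $Q$ is a countable union of Lipschitz images of subsets of $\mathbb R^r$. It would have measure zero in $\mathbb R^{r+1}$, which is absurd.

Pass to a subsequence on which $|b_n-b_n'|_\infty$ is attained in a fixed coordinate $i$. Put $T_k^*=T_k(f_k(\zeta_i)+b_i^*v_k,\rho(b^*))$, and consider the system

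$$T_k(f_k(z)+\beta v_k,\rho)=\tau T_k^*,\qquad k=1,\dots,s,\tag{4.7}$$

in the unknowns $(z,\tau)\in E\times\mathbb R$. For $(\beta,\rho)=(b_i^*,\rho(b^*))$ it has the solution $(\zeta_i,1)$.

A vector $(\dot z,\dot\tau)$ in the kernel of its Jacobian satisfies

$$\langle\nabla f_k(\zeta_i),\dot z\rangle=\dot\tau\,T_k^*/\partial_1T_k\qquad\text{for all }k.$$

Summing with a multiplier of $\zeta_i$ gives $\dot\tau=0$. Then $\dot z=0$, since these gradients span $E$. So (4.7) has a $C^1$ local solution $z(\beta,\rho)$. By the definition of $v$, its derivative in $\beta$ at the base point is $-e_2$.

Put $z_n=z(b_{n,i},\rho(b_n))$ and $z_n'=z(b_{n,i}',\rho(b_n'))$. For large $n$ these points are weakly efficient for $f^{b_n}$ and $f^{b_n'}$, respectively. By (4.7) they have the same weight, and by (4.6)

$$|z_n-z_n'|=(1+o(1))|b_n-b_n'|_\infty.$$

Together with (4.5), this gives $\Lambda(\omega)\ge\mu/(C\eta)$. Since $\eta$ is arbitrary, the theorem follows. □

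### 4.3. A continuous rule with finite amplification

Multipliers have finite amplification but admit no continuous selection. Regularized multipliers are continuous, but at a fixed scale they locate the point only up to that scale. We therefore combine all scales.

Divide the objectives by $\mu$, so that $\mu=1$ and $L=\kappa$. Let $s\ge2$. Let $\lambda^\circ$ be the barycenter of $\mathbb W$, let $V=\{v\in\mathbb R^s:\sum_kv_k=0\}$, and let $P$ be the orthogonal projection onto $V$. With $\epsilon_0=1/(2\kappa\sqrt s)$, put

$$\mathbb W'=\{\lambda\in\lambda^\circ+V:\operatorname{dist}(\lambda,\mathbb W)\le\epsilon_0\},\qquad R(\lambda)=\frac12|\lambda-\lambda^\circ|^2+\frac{\operatorname{dist}(\lambda,\mathbb W)^2}{\epsilon_0^2}.$$

For $\lambda\in\mathbb W'$ we have $|\lambda|_1\le\frac32$ and $\frac12I\preceq\nabla^2f_\lambda\preceq2\kappa I$. On $\lambda^\circ+V$, the function $R$ is $1$-strongly convex and has a Lipschitz gradient. It is at most $\frac12$ on $\mathbb W$ and at least $1$ on the relative boundary of $\mathbb W'$.

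For $y\in\Psi_{\rm weff}(f)$ and $t>0$, define

$$\gamma(\lambda)=f_\lambda(y)-\min f_\lambda,\qquad\lambda_t=\operatorname*{argmin}_{\lambda\in\mathbb W'}\big(\gamma(\lambda)+t^2R(\lambda)\big),\qquad z_t=\operatorname*{argmin}f_{\lambda_t}.$$

The function $\gamma$ is convex and nonnegative, and it vanishes at any multiplier of $y$. Hence $\gamma(\lambda_t)+t^2R(\lambda_t)\le t^2/2$, and $\lambda_t$ lies in the relative interior of $\mathbb W'$. Strong convexity and stationarity give

$$|z_t-y|\le\sqrt2\,t,\qquad t^2\nabla R(\lambda_t)=P\big(f(z_t)-f(y)\big).\tag{4.8}$$

Comparing also with $\lambda^\circ$, we get

$$|\lambda_t-\lambda^\circ|\le\min\{1,\sqrt{2\gamma(\lambda^\circ)}/t\}.\tag{4.9}$$

We may therefore define

$$\xi(f,y)=\int_0^\infty(\lambda_t-\lambda^\circ)\frac{dt}{\sqrt t}\in V,\qquad\omega_k^*(f,y)=\frac{\exp\xi_k(f,y)}{\sum_j\exp\xi_j(f,y)}.$$

The weight $\omega^*$ determines $\xi$. For $s=1$ we put $\omega^*=1$.

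**Theorem 3.** *For every $s$ and $\kappa$ there is a finite $K(s,\kappa)\ge1$ such that, in every dimension $m$, the rule $\omega^*$ is continuous and $\Lambda(\omega^*)\le K(s,\kappa)$.*

*Proof.* The case $s=1$ is (2.1), so let $s\ge2$.

If $d(f_n,f)\to0$ and $y_n\to y$, the minimizers of the functions $(f_n)_\lambda$, $\lambda\in\mathbb W'$, stay in a bounded set. So the corresponding functions $\gamma_n$ converge uniformly to $\gamma$, and the regularized multipliers converge for each $t$. Continuity follows from (4.9) and dominated convergence.

Now let $\xi(f,y)=\xi(\hat f,\hat y)$, and put $d=d(f,\hat f)$ and $D=|y-\hat y|$. We may assume that $D>0$ and $d\le D$. Below, $C$ denotes positive constants depending only on $s$ and $\kappa$. Set

$$v_t=\hat\lambda_t-\lambda_t,\qquad u_t=\hat z_t-z_t,\qquad N_t^2=|u_t|^2+t^2|v_t|^2,\qquad q=P\big(f(y)-f(\hat y)\big).$$

Then $|v_t|\le2$ and

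$$\int_0^\infty v_t\,\frac{dt}{\sqrt t}=0.\tag{4.10}$$

*Step 1: a monotonicity inequality.* Subtract the two stationarity equations (4.8). Each $\hat f_k-f_k$ is $d$-Lipschitz and $|\hat z_t-\hat y|\le\sqrt2\,t$, so

$$q=t^2\big(\nabla R(\hat\lambda_t)-\nabla R(\lambda_t)\big)-P\big(f(\hat z_t)-f(z_t)\big)+r_t,\qquad|r_t|\le C\,d\,t.\tag{4.11}$$

The minimality of $z_t$ and $\hat z_t$ gives

$$f_{\lambda_t}(\hat z_t)-f_{\lambda_t}(z_t)\ge\tfrac14|u_t|^2,\qquad f_{\hat\lambda_t}(z_t)-f_{\hat\lambda_t}(\hat z_t)\ge\tfrac14|u_t|^2-\tfrac32d|u_t|.$$

The left sides add up to $-\langle v_t,f(\hat z_t)-f(z_t)\rangle$. Pairing (4.11) with $v_t$ and using Young's inequality, we obtain

$$\langle v_t,q\rangle\ge\tfrac14N_t^2-Cd^2.\tag{4.12}$$

*Step 2: estimates in singular coordinates.* Let $A$ be the Jacobian of $f$ at $y$. If $z$ and $z'$ lie within distance $\varrho$ of $y$, then for $v\in V$

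$$|\langle v,f(z)-f(z')\rangle|\le\big(|A^\top v|+C\varrho|v|\big)|z-z'|.\tag{4.13}$$

Since $\nabla f_{\lambda_t}(z_t)=0$, we have $\nabla f_{v_t}(z_t)=\nabla f_{\hat\lambda_t}(z_t)$. This vector has norm at most $C(|u_t|+d)$, because $\nabla\hat f_{\hat\lambda_t}(\hat z_t)=0$. By (4.8) it differs from $A^\top v_t$ by at most $Ct|v_t|$. Thus

$$|A^\top v_t|\le C(N_t+d).$$

Applying (4.13) to $y$ and $\hat y$ now gives $\langle v_t,q\rangle\le CD(N_t+D)$. With (4.12), this yields $N_t\le CD$ for all $t$.

Choose an orthonormal basis $p_1,\dots,p_{s-1}$ of $V$ for which the vectors $A^\top p_i$ are pairwise orthogonal and have nonincreasing lengths. Put

$$b_i=\max\{|A^\top p_i|,D\},\qquad q_i=\langle q,p_i\rangle,\qquad U_i=\frac{|q_i|}{b_iD}.$$

The preceding bounds and (4.13) show that

$$|\langle v_t,p_i\rangle|\le\frac{CD}{\max\{b_i,t\}},\qquad U_i\le C.\tag{4.14}$$

If $b_i\le t\le2b_i$, then $z_t$ and $\hat z_t$ lie within $Cb_i$ of $y$. Pairing (4.11) with $p_i$ and using (4.13), we find $|q_i|\le Cb_i(N_t+d)$. Hence

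$$N_t^2\ge C^{-1}D^2U_i^2-d^2\qquad(b_i\le t\le2b_i).\tag{4.15}$$

*Step 3: induction on the singular values.* For $1\le j\le s$ put

$$q^{(j)}=\sum_{i\ge j}q_ip_i,\qquad\varepsilon_j=\frac dD+\sum_{i<j}U_i.$$

Note that $\varepsilon_j\le C$ and $d^2\le D^2\varepsilon_j$. From (4.12) and (4.14),

$$\langle v_t,q^{(j)}\rangle\ge\tfrac14N_t^2-CD^2\varepsilon_j.\tag{4.16}$$

Let $j<s$. Since $b_i\le b_j$ for $i\ge j$, (4.14) also gives

$$|\langle v_t,q^{(j)}\rangle|\le CD^2b_j/t.$$

On $[b_j,2b_j]$ we have $\varepsilon_j\le C\min\{\varepsilon_j,b_j/t\}$. Combining these bounds with (4.15) and (4.16), we get, for every $t>0$,

$$\frac{\langle v_t,q^{(j)}\rangle}{D^2}\ge C^{-1}U_j^2\,\mathbf 1_{[b_j,2b_j]}(t)-C\min\{\varepsilon_j,b_j/t\}.$$

Integrate against $dt/\sqrt t$. The left side integrates to zero by (4.10), while

$$\int_{b_j}^{2b_j}\frac{dt}{\sqrt t}=2(\sqrt2-1)\sqrt{b_j},\qquad\int_0^\infty\min\{\varepsilon_j,b_j/t\}\frac{dt}{\sqrt t}=4\sqrt{\varepsilon_jb_j}.$$

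The factor $\sqrt{b_j}$ cancels, which is why no rank condition is needed. We obtain $U_j\le C\varepsilon_j^{1/4}$, and so $\varepsilon_{j+1}\le C\varepsilon_j^{1/4}$. By induction,

$$\varepsilon_s\le C(d/D)^{4^{1-s}}.$$

Finally, $q^{(s)}=0$, and $|u_t|\to D$ as $t\to0$ by (4.8). So (4.16) with $j=s$ gives $1\le C\varepsilon_s$. Together these inequalities yield $D\le K(s,\kappa)d$. □

### 4.4. Consequences for the leader's problem

Proposition 1 and Theorems 1–3 give the answer to our question.

**Corollary 1.** *Consider games satisfying $(\mathcal A_1)$ and $(\mathcal A_2)$.*

(1) *Suppose that the followers use $\omega^c$ and that each has $s_\nu\le2$ or $m_\nu=1$. If $\delta<\mu/\Lambda_2(\kappa)$, then every $\mathcal H(x,w)$ has at most one point, and* (P) *is locally and globally equivalent to (3.1). For every $\delta>\mu/\Lambda_2(\kappa)$ and $m\ge2$, uniqueness fails in some game with two followers of type $(2,m)$.*

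(2) *Let $3\le s\le m+1$. For every normalization and every $\delta>0$, uniqueness fails for the weights (2.2) in some game with two followers of type $(s,m)$.*

(3) *If the followers use $\omega^*$ and $\delta<\mu/\max_\nu K(s_\nu,\kappa)$, then every $\mathcal H(x,w)$ has at most one point, and* (P) *is locally and globally equivalent to (3.1).*

The first example shows how badly uniqueness can fail with three objectives.

**Example 1.** Let $B:[-1,1]^N\to[-1,1]^N$ be Lipschitz in the maximum norm, with $B_\nu$ independent of the $\nu$th variable. Extend $B$ to $\mathbb R^N$ by first projecting onto the cube. Give follower $\nu$ the three objectives on $\mathbb R^2$ defined by (4.4), with

$$\beta=\frac\eta4B_\nu\Big(\frac4\eta(y_2^1,\dots,y_2^N)\Big).$$

Then $(\mathcal A_2)$ holds with $\delta=2\mu\eta\operatorname{Lip}(B)$, which can be made arbitrarily small. For the rule $\omega^c$ and the weights $w^\nu=(\frac13,\frac13,\frac13)$, Step 4 of the proof of Theorem 1 gives

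$$\mathcal H(x,w)=\Big\{\big((0,\eta\zeta_\nu/4)\big)_{\nu=1}^N:\ \zeta=B(\zeta)\Big\}.$$

Let $Z\subset[-1,1]^p$ be compact and let $\zeta^0\in Z$. Take $N=2p$ and

$$B(\zeta,\zeta')=\Big(\zeta',\ \zeta+\tfrac12\operatorname{dist}_\infty(\zeta,Z)(\zeta^0-\zeta)\Big).$$

The fixed points are the pairs $(\zeta,\zeta)$ with $\zeta\in Z$. Thus every nonempty compact subset of a Euclidean space is affinely isomorphic to a set $\mathcal H(x,w)$, in a game where each weighted-sum scalarization has exactly one equilibrium.

The second example shows that Corollary 1(1) does not extend to constrained followers, even with two fixed linear constraints.

**Example 2.** On $Y=\{z\in\mathbb R^3:z_2\le-|z_1|\}$, consider

$$f_{1,2}(z)=\tfrac12|z-(\varepsilon\mp2,1,\mp\eta)|^2,\qquad0<\eta\le1,\quad0\le\varepsilon\le\eta^2/2.$$

A direct computation gives

$$f_{1,2}(0,0,z_3)-\min_Yf_{1,2}=\frac{(1\mp\varepsilon)^2}4+\frac{(z_3\pm\eta)^2}2.$$

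These values agree at $z_3=\varepsilon/(2\eta)$. The point $(0,0,z_3)$ is weakly efficient, since it is the projection onto $Y$ of the point $(\varepsilon+\varepsilon/\eta^2,1,z_3)$ on the segment between the two centers. A change of $\varepsilon$ in the gradients therefore moves the point with weight $(\frac12,\frac12)$ by $\varepsilon/(2\eta)$. The construction in Proposition 1(3) then produces two equilibria with the same weights for any $\delta>2\eta$.

## 5. Conclusions

For unconstrained, smooth, strongly convex followers, we determined how much interaction is compatible with the uniqueness of an equilibrium with given ideal-point weights, apart from the boundary case $\Lambda\delta=\mu$. With three objectives and strategies of dimension at least two, every normalization of Definition 2 fails under arbitrarily weak interaction. The rule $\omega^*$ shows that this failure is not a necessary price of unique, continuous weights.

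Our bound $K(s,\kappa)$ is only qualitative. We do not know the least amplification of a continuous rule, or whether a continuous rule with finite amplification exists for followers with general convex constraints.
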